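# Rock-Paper-Scissors Games with Mutations on Networks of Large Patches: Ergodicity and Time-Periodic States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study three-strategy matrix games with mutations in spatial populations whose mobility does not depend on the strategy. Three results are proved. (a) For every such game, the spatial rate equations drive the local densities towards the convex hull of the well-mixed attractor, uniformly in the habitat, the mobility and the initial state. Global stability of the well-mixed model therefore always carries over to space. (b) If the well-mixed fixed point is globally and linearly stable and all mutation rates are positive, the Moran model with sufficiently large patches is exponentially ergodic on every network with symmetric, bounded migration. (c) In Mobilia's rock-paper-scissors game with a positive mutation rate below the Hopf threshold, the Moran model has an exactly time-periodic, non-stationary law on every nonamenable Cayley graph, provided the mobility exceeds an explicit bound and the patches are large. Regular trees of degree at least three are examples. In the setting of (c), the Hopf bifurcation is thus a phase transition between populations that forget their phase and populations that keep it forever.

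## 1 Introduction

Cyclic dominance is a classical source of population cycles. Mobilia (2010) showed that in the well-mixed rock-paper-scissors game with mutations (RPSM), the coexistence state undergoes a Hopf bifurcation at a critical mutation rate $\mu_c$. Toupo and Strogatz (2015) found the same for other mutation patterns. Following Nisbet and Gurney (1982), Mobilia called the noisy oscillations above $\mu_c$ "phase-forgetting" and those below it "phase-remembering". He ended by asking what becomes of this picture in space.

The question is essential to the distinction itself. A finite population with mutations is an irreducible Markov chain, so it eventually forgets its phase on both sides of $\mu_c$. Only an infinite population can show a true transition, and there is an obstacle on each side.

The first obstacle is that movement can destroy global stability. Even equal diffusion rates can cause blow-up in a two-component system whose kinetics has none (Weinberger, 1999). Durrett and Levin (1994) proposed that an attracting mean-field fixed point should nevertheless predict the spatial behavior, and Szczesny et al. (2013) saw no patterns above the Hopf threshold in simulations of a related cyclic model. Rigorous results have needed extra structure: fast diffusion (Conway et al., 1978), contraction conditions on the Jacobian (Arcak, 2011; Aminzare and Sontag, 2013), or a convex Lyapunov function found case by case (Durrett, 2009, 2014). Uniqueness of the stationary state is harder. It is known for some spatial selection-mutation models through duality (Dawson and Greven, 2011), and Durrett (2009) points to the lack of general methods.

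The second obstacle is that infinitely many noisy local populations must stay in step without an external clock. Time-periodic laws are known for mean-field interactions (Scheutzow, 1986), for continuous rotators with a built-in rotation symmetry (Maes and Shlosman, 2011), and for specially designed infinite-range rates (Jahnel and Külske, 2014). They are impossible for finite-range systems on $\mathbb Z$ (Mountford, 1995). Simulations of rock-paper-scissors show global oscillations on tree-like graphs (Szabó et al., 2004).

Here we remove the first obstacle for all three-strategy games with strategy-independent mobility (Theorem 1). We deduce ergodicity for large patches with positive mutation rates and symmetric migration, whenever the fixed point is globally and linearly stable (Theorem 2). We overcome the second obstacle for the model RPSM on nonamenable Cayley graphs, with large patches and sufficiently fast migration (Theorem 3). We know of no earlier proof of a time-periodic law for a homogeneous continuous-time particle system with finitely many states, finite range and strictly positive rates.

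Section 2 defines the models. Section 3 treats the rate equations, first for a general game (Sec. 3.1) and then for the model RPSM (Sec. 3.2). Section 4 treats the individual-based dynamics: a gradient identity (Sec. 4.1) leads to ergodicity (Sec. 4.2) and to periodic states (Sec. 4.3). Section 5 summarizes the results.

## 2 Three-Strategy Games with Mutations in Space

Let $\Sigma$ be the simplex of densities $s=(s_1,s_2,s_3)$, with vertices $e_1,e_2,e_3$, and let $H=\{v\in\mathbb R^3:\sum v_i=0\}$. For a real payoff matrix $\mathcal P$, put $\pi=\mathcal Ps$ and $\bar\pi=s\cdot\mathcal Ps$. Strategy $i$ mutates into $j\ne i$ at rate $\mu_{ij}\ge0$. The well-mixed dynamics is $\dot s=F(s)$, where

$$F_j(s)=s_j(\pi_j-\bar\pi)+\sum_{i\ne j}(\mu_{ij}s_i-\mu_{ji}s_j).\tag{1}$$

We write $\phi_t$ for its flow, $F'$ for its Jacobian on $H$, and $L=\max_\Sigma\|F'\|$. The *attractor* is $\mathcal A=\bigcap_{t\ge0}\phi_t(\Sigma)$. It is a single point exactly when that point is globally asymptotically stable.

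The model RPSM is the case $\pi_i=s_{i-1}-\epsilon s_{i+1}$ (indices mod 3) and $\mu_{ij}=\mu$, with $\epsilon,\mu>0$. At $s^*=(\frac13,\frac13,\frac13)$ its eigenvalues are $\lambda\pm i\omega_0$, where

$$\lambda=3(\mu_c-\mu),\qquad \mu_c=\frac{\epsilon-1}{18},\qquad \omega_0=\frac{1+\epsilon}{2\sqrt3}.$$

The spatial rate equations are

$$\partial_tu=\mathcal Du+F(u),\qquad u(t,x)\in\Sigma,\tag{2}$$

where the same operator $\mathcal D$ acts on each component. We allow two kinds of habitat:

- a countable network, with $\mathcal Du(x)=\sum_yd_{xy}(u(y)-u(x))$, $d_{xy}\ge0$ and bounded row sums;
- a continuum, with $\mathcal D=D\Delta$ on $\mathbb R^d$ or on a smooth bounded domain with no-flux boundary, and uniformly continuous data.

In each case $e^{t\mathcal D}$ is a strongly continuous semigroup of averaging operators for the supremum norm. Since $\Sigma$ is convex and positively invariant, mild solutions exist for all time and remain in $\Sigma$ (Weinberger, 1975).

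In the individual-based model, each patch $x$ of a countable network holds $N$ individuals, with densities $s_x\in\Sigma$. An individual of type $i$ at $x$ becomes type $j\neq i$ at rate

$$q^x_{ij}=\big(w+\pi_j(s_x)-\bar\pi(s_x)\big)s_{x,j}+\mu_{ij}+\sum_yd_{xy}s_{y,j}.\tag{3}$$

The constant $w$ is chosen so that the bracket is nonnegative on $\Sigma$. With $w=1$, the first two terms give Mobilia's Moran process. The last term is replacement by the offspring of an individual from another patch. For this model we always assume $d_{xx}=0$, $d_{xy}=d_{yx}$ and $d_x:=\sum_yd_{xy}\le D$.

## 3 The Spatial Rate Equations

### 3.1 The convex hull of the attractor

**Theorem 1.** *For every three-strategy game and all mutation rates $\mu_{ij}\ge0$, the set $\operatorname{conv}\mathcal A$ is positively invariant under (1). There is a function $r(t)\to0$, depending only on $F$, such that every solution of (2), in every habitat of Section 2, satisfies*

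$$\sup_x\operatorname{dist}\big(u(t,x),\operatorname{conv}\mathcal A\big)\le r(t).$$

*In particular, a globally asymptotically stable fixed point of (1) attracts all solutions of (2) uniformly.*

The proof uses one algebraic property, familiar from planar quadratic systems (Coppel, 1966):

**(Q)** Along any straight line, the normal component of $F$ is a polynomial of degree at most two.

Indeed, $F(s)=Q(s)-\bar\pi(s)s$ with $Q$ of degree at most two. A line in the plane $\sum s_i=1$ is the zero set of a linear form $\ell$ on $\mathbb R^3$, and on that line $\ell(F)=\ell(Q)$.

*Proof.* Call a family $(C_t)_{t\ge0}$ of compact convex subsets of $\Sigma$ a *tube* if $\phi_h(C_t)\subset C_{t+h}$ for all $t,h\ge0$. Intersections of tubes are tubes, so there is a smallest tube $(K_t)$ with $K_0=\Sigma$. The delayed family $(K_{\max(t-\tau,0)})$ is also a tube, so $K_t$ decreases with $t$. The set $K=\bigcap_tK_t$ is compact, convex and positively invariant, and it contains $\mathcal A$.

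*Step 1: solutions lie in $K_t$.* By the variation-of-constants formula,

$$u(t+h)=e^{h\mathcal D}\phi_h(u(t))+o(h)$$

in the supremum norm, uniformly for $t$ in compact intervals. Averaging does not increase the maximal distance to a convex set. Hence $\zeta(t)=\sup_x\operatorname{dist}(u(t,x),K_t)$ satisfies $\zeta(t+h)\le e^{Lh}\zeta(t)+o(h)$, and $\zeta(0)=0$ gives $\zeta\equiv0$. It remains to prove $K\subset\operatorname{conv}\mathcal A$.

*Step 2: if a tube has $C_0\supset K$, then $C_t\supset K$ for all $t$.* Given $\delta>0$, let $C_t^\delta$ be the closed $\delta e^{Lt}$-neighborhood of $C_t$ in $\Sigma$. This is a tube. Choose $\tau>0$ with $K_\tau\subset C_0^\delta$. The family equal to $K_t$ for $t<\tau$ and to $C^\delta_{t-\tau}$ afterwards is a tube starting from $\Sigma$. By minimality, $K\subset K_{t+\tau}\subset C^\delta_t$. Now let $\delta\to0$.

*Step 3: the flow is tangent to $K$ at extreme points.* Let $n$ be a unit vector and $b=\max_K\langle n,s\rangle$. By positive invariance, $\langle n,F\rangle\le0$ on the face $K\cap\{\langle n,s\rangle=b\}$.

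This function has a zero on the face. Otherwise there is $c>0$ with $\langle n,F\rangle\le-c$ on $K\cap\{\langle n,s\rangle\ge b-2c\}$. Then

$$C_t=K\cap\{\langle n,s\rangle\le b-c\min(t,1)\}$$

is a tube contradicting Step 2.

Now let $p$ be an extreme point. If $p$ has more than one outer unit normal, an open set of directions exposes $p$, and so $F(p)=0$. If it has a single normal $n$, approximate $p$ by exposed points (Straszewicz's theorem). Their exposing normals converge to $n$, so $\langle n,F(p)\rangle=0$.

If $K$ is a point or a segment, its extreme points are therefore fixed points and we are done. Assume from now on that $K$ has interior.

*Step 4: the edges.* Let $[p,p+le]$ be an edge of $K$, with $|e|=1$ and outer normal $n$. By Step 3, $\langle n,F\rangle$ vanishes at both ends and is nonpositive between them. By (Q),

$$\langle n,F(p+\xi e)\rangle=-k\,\xi(l-\xi),\qquad k\ge0.$$

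Call the edge *strict* if $k>0$. Writing $F(p)=\alpha e$, we obtain

$$\langle n,\phi_t(p)-p\rangle=-\tfrac12\alpha kl\,t^2+O(t^3).$$

On a strict edge, positive invariance thus forces $\alpha\ge0$. The same holds at the other end. So at an endpoint of a strict edge, the field either vanishes or points into that edge.

*Step 5: backward invariance.* Let $Z$ be $\partial K$ with the relative interiors of the strict edges removed. It is compact and contains every extreme point.

Take $p\in Z$ with $F(p)\neq0$. By Steps 3 and 4, $K$ has a unique supporting line at $p$, and this line is parallel to $F(p)$. The boundary arc leaving $p$ in the direction $-F(p)$ contains points of $Z\setminus\{p\}$ arbitrarily close to $p$. Otherwise an initial piece of it would lie in one strict edge ending at $p$, and $F(p)$ would point away from that edge, contrary to Step 4. Consequently

$$\liminf_{h\downarrow0}h^{-1}\operatorname{dist}(p-hF(p),Z)=0\qquad\text{for all }p\in Z.$$

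By Nagumo's (1942) theorem, a closed set with this property is positively invariant under the locally Lipschitz field $-F$. Thus $Z\subset\phi_t(\Sigma)$ for all $t\geq 0$, so $Z\subset\mathcal A$ and $K=\operatorname{conv}Z\subset\operatorname{conv}\mathcal A$. ∎

No smaller closed set can replace $\operatorname{conv}\mathcal A$. At any given time, each of its points is approximated by a patch receiving fast immigration from three source patches that move in $\mathcal A$.

### 3.2 The rock-paper-scissors game

Put $z=s_1+e^{2\pi i/3}s_2+e^{4\pi i/3}s_3$. This is a similarity of $\Sigma$ onto a triangle inscribed in the unit disc, and it sends $s^*$ to $0$. The model RPSM becomes

$$\dot z=(\lambda+i\omega_0)z+\Big(\frac{\epsilon-1}6-i\omega_0\Big)\bar z^2-\frac{\epsilon-1}3|z|^2z.\tag{4}$$

**Lemma 1.** *Consider the model RPSM with $\mu>0$.*

*(i) If $\mu\ge\mu_c$, then $\mathcal A=\{s^*\}$.*

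*(ii) If $\mu<\mu_c$, then $L<2\epsilon$ in the Euclidean norm. For small $\delta>0$, the field $F$ points strictly into the annulus*

$$\mathcal R=\{s:\ \min_is_i\ge\delta,\ |z|\ge\delta\}$$

*along its boundary, and $\frac d{dt}\arg z>0$ on $\mathcal R$.*

*Proof.* Since $F_i\ge\mu-Cs_i$, the field points strictly into the triangle $\{\min s_i\ge\delta\}$ for small $\delta$, and this triangle contains $\mathcal A$.

By (4), the angular velocity is independent of $\mu$, is affine along each ray, and tends to $\omega_0$ at the origin. It is nonnegative on $\partial\Sigma$, because for $\mu=0$ the flow runs counterclockwise along the edges. It is therefore at least $3\omega_0\min_is_i$.

(i) If $\epsilon>1$, the divergence $2\lambda-\frac43(\epsilon-1)|z|^2$ is negative for $z\ne0$. If $\epsilon\le1$, then for $z\neq 0$

$$\frac d{dt}\log(s_1s_2s_3)=(1-\epsilon)|z|^2+\mu\Big(\sum_i s_i^{-1}-9\Big)>0.$$

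In neither case is there a periodic orbit. If $\mathcal A\ne\{s^*\}$, then $\mathcal A$ meets the positive real axis. The return map to this axis is increasing and maps the intersection onto itself. It fixes the outermost point, which gives a periodic orbit, a contradiction.

(ii) Here $0<\lambda<(\epsilon-1)/6$, so the flow crosses small circles outwards. The first two coefficients in (4) have modulus at most $\frac13\sqrt{\epsilon^2+\epsilon+1}$. Hence $L\le\sqrt{\epsilon^2+\epsilon+1}+\epsilon-1<2\epsilon$. ∎

By Theorem 1, no spiral wave or other pattern of (2) persists in the model RPSM when $\mu\ge\mu_c$, however small the mobility.

## 4 The Stochastic Spatial Dynamics

In this section all $\mu_{ij}$ are positive, and we fix an inner product on $H$. The constants $C,c>0$ may depend on it and on the game, the mutation rates, $w$ and $D$. They never depend on $N$, and they depend on a time horizon $T$ only when written $C_T$. In Secs. 4.1 and 4.2 they are also independent of the network.

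Individuals are labelled $a,b$, and $x(a)$ is the patch of $a$. A configuration $\eta$ lists their types, and $\eta^{a,k}$ is $\eta$ with the type of $a$ set to $k$. Define $\nabla_af\in H$ by

$$\langle\nabla_af(\eta),v\rangle=\sum_kv_kf(\eta^{a,k})\quad(v\in H),\qquad\text{and put}\quad |||f|||=\sum_a\|\nabla_af\|_\infty.$$

The vector $\nabla_af$ does not depend on $\eta_a$. We call $f$ *symmetric* if it depends only on the densities $(s_x)$. The generator is

$$\mathcal Lf=\sum_b\langle\nabla_bf,J_b\rangle,\qquad J_b=\sum_{j\ne\eta_b}q^{x(b)}_{\eta_bj}\,(e_j-e_{\eta_b}),$$

and (3) gives

$$\frac1N\sum_{b\in x}J_b=F(s_x)+\sum_yd_{xy}(s_y-s_x).\tag{5}$$

We use the standard construction of Liggett (1985, Theorem I.3.9). It gives a Feller semigroup $P_t$ whose generator equals $\mathcal L$ on continuous functions with $|||f|||<\infty$. It also gives

$$\|\nabla_aP_tf\|_\infty\le C\sum_b(e^{tI})_{ab}\|\nabla_bf\|_\infty,\qquad I_{ab}=\frac CN\big(\mathbf 1_{x(a)=x(b)}+d_{x(a)x(b)}\big).\tag{6}$$

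The semigroup preserves symmetric functions.

### 4.1 The influence of one individual

We first show that gradients follow the adjoint of the linearized rate equations, up to an error that demographic noise can absorb. The approach is in the spirit of Bakry and Émery (1985). For a function $g$, put

$$\bar\nabla_yg=\frac1N\sum_{b\in y}\nabla_bg,\qquad S_a^2=\sum_b|\nabla_b\nabla_ag|^2.$$

**Lemma 2.** *Let $g$ be continuous and symmetric with $|||g|||<\infty$, and let $x=x(a)$. Then*

$$\nabla_a\mathcal Lg-\mathcal L\nabla_ag=F'(s_x)^*\nabla_ag+\sum_yd_{xy}(\bar\nabla_yg-\nabla_ag)+E_a,\tag{7}$$

*where $|E_a|\le CN^{-1/2}S_a+CN^{-1}|\nabla_ag|$ at every configuration. Moreover,*

$$\mathcal L|\nabla_ag|^2-2\langle\nabla_ag,\mathcal L\nabla_ag\rangle\ge cS_a^2.\tag{8}$$

*Proof.* Paired with a unit vector $v\in H$, the left side of (7) is exactly

$$\sum_b\sum_kv_k\big\langle\nabla_bg(\eta^{a,k}),\ J_b(\eta^{a,k})-J_b(\eta)\big\rangle.\tag{9}$$

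For $b\ne a$ in patch $y$, the difference of the $J_b$ has norm at most $C(\mathbf 1_{y=x}+d_{xy})/N$.

We make two replacements in (9). First replace $\nabla_bg(\eta^{a,k})$ by $\nabla_bg(\eta)$. Then, for $b$ in patch $x$, replace $\nabla_bg(\eta)$ by $\nabla_ag(\eta)$. Neither changes the term $b=a$. For $b\ne a$, each changes the gradient by at most $C|\nabla_b\nabla_ag|$. For the second replacement this holds because symmetry gives $\nabla_bg(\eta)=\nabla_ag(\eta^{b,\eta_a})$. By Cauchy–Schwarz,

$$\frac1N\sum_{b\in y}|\nabla_b\nabla_ag|\le N^{-1/2}S_a,$$

so the total error is at most $CN^{-1/2}S_a$.

Changing the type of $a$ to $k$ moves $s_x$ by $(e_k-e_{\eta_a})/N$. By (5) and Taylor's formula, the terms with $b\in x$ now add up to

$$\langle\nabla_ag,\,F'(s_x)v-d_xv\rangle+O(N^{-1}|\nabla_ag|).$$

For $b\in y\ne x$, the difference of the $J_b$ equals $d_{xy}(e_k-e_{\eta_a})/N$. These terms add up to $d_{xy}\langle\bar\nabla_yg,v\rangle$. This proves (7).

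The left side of (8) equals $\sum_b\sum_{j\ne\eta_b}q^{x(b)}_{\eta_bj}|\nabla_ag(\eta^{b,j})-\nabla_ag(\eta)|^2$. All rates are at least $\min\mu_{ij}$, and the two vectors $e_j-e_{\eta_b}$ span $H$. This proves (8). ∎

### 4.2 Ergodicity and loss of phase

**Theorem 2.** *Consider a three-strategy game with all $\mu_{ij}>0$. Suppose that $\mathcal A$ is a single point $s^*$ and that both eigenvalues of $F'(s^*)$ have real part less than $-\beta<0$. For each $D$ there are $N_0$ and $C$ such that, for $N\ge N_0$ and on every symmetric network with $d_x\le D$, the density process has a unique stationary law $\nu$. For every continuous symmetric $f$,*

$$\sup_\eta|P_tf(\eta)-\nu(f)|\le Ce^{-\beta t}|||f|||.$$

*This applies to the model RPSM whenever $\mu>\max(\mu_c,0)$, with any $\beta<|\lambda|$.*

*Proof.* Let $\Lambda(s)=\max_{|v|=1}\langle v,F'(s)v\rangle$. Choose the inner product and $\beta_1>\beta$ so that $\Lambda(s^*)<-\beta_1$. By Theorem 1 there is a time $T_0$ such that every solution of (2), on every network, satisfies $\Lambda(u(t,x))\le\chi(t)$. Here $\chi(t)=L$ for $t<T_0$ and $\chi(t)=-\beta_1$ afterwards. Fix $T$ so large that

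$$e^{\int_0^T\chi}\le\tfrac12e^{-\beta T}.$$

Start the process at an arbitrary $\eta$, and let $u$ solve (2) with the same initial densities. The drift of $s_x$ is (5), and its martingale part has variance at most $Ct/N$. Gronwall's inequality gives $\sup_x\mathbb E|s_x(t)-u(t,x)|\le C_TN^{-1/2}$ for $t\le T$. Since $\Lambda$ is Lipschitz,

$$\mathbb E\big(\Lambda(s_x(t))-\chi(t)\big)_+\le C_TN^{-1/2}.\tag{10}$$

Let $|||f|||<\infty$ and $M_a=\sup_{t\le T}\|\nabla_aP_tf\|_\infty$. By (6), $\sum_aM_a\le C_T|||f|||$. Put $h_a=\nabla_aP_tf$ and $\hat d_{ab}=d_{x(a)x(b)}/N$. Young's inequality gives $2|h_a||E_a|\le cS_a^2+CN^{-1}|h_a|^2$. Lemma 2 therefore yields, with $x=x(a)$,

$$(\partial_t-\mathcal L)|h_a|^2\le2\big(\Lambda(s_x)-d_x+CN^{-1}\big)|h_a|^2+2|h_a|\sum_b\hat d_{ab}|h_b|.$$

Set $y_a(t)=\mathbb E|\nabla_aP_{T-t}f(\eta_t)|^2$. By (10) and Cauchy–Schwarz,

$$-\dot y_a\le2(\chi-d_x)y_a+2\sqrt{y_a}\sum_b\hat d_{ab}\sqrt{y_b}+C_TN^{-1/2}M_a^2.$$

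Hence $Y_a=(y_a+N^{-1/2}M_a^2)^{1/2}$ obeys the linear inequality

$$-\dot Y_a\le\chi Y_a+\sum_b\hat d_{ab}(Y_b-Y_a)+C_TN^{-1/4}M_a,$$

which is trivial if $M_a=0$. Let $\hat p_t$ be the transition kernel of the random walk with rates $\hat d$. Integrating from $T$ back to $0$ gives

$$|\nabla_aP_Tf(\eta)|\le\tfrac12e^{-\beta T}\sum_b\hat p_T(a,b)\big(\|\nabla_bf\|_\infty+N^{-1/4}M_b\big)+C_TN^{-1/4}\int_0^T\sum_b\hat p_t(a,b)M_b\,dt.$$

The right side does not depend on $\eta$, and $\hat p_t$ is doubly stochastic. Taking the supremum over $\eta$ and summing over $a$, we obtain for large $N$

$$|||P_Tf|||\le\big(\tfrac12e^{-\beta T}+C_TN^{-1/4}\big)|||f|||\le e^{-\beta T}|||f|||.$$

Iteration and (6) give $|||P_tf|||\le Ce^{-\beta t}|||f|||$. The oscillation of $P_tf$ is at most $C|||P_tf|||$. A stationary law exists by compactness, and the theorem follows. ∎

For a local density $f=s_{x,i}$, the norm $|||f|||$ is independent of $N$. Above $\mu_c$, the stationary autocorrelations of the model RPSM with large patches therefore decay exponentially on every such network.

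### 4.3 Time-periodic states

Let the network now be the Cayley graph, of degree $k$, of a finitely generated group $G$ with identity $o$. Put $d_{xy}=D/k$ for neighbors. Let $\rho$ be the norm on $\ell^2(G)$ of the operator that averages over neighbors. Then $\rho<1$ exactly when $G$ is nonamenable, and $\rho=2\sqrt{k-1}/k$ for the $k$-regular tree (Kesten, 1959).

**Theorem 3.** *Consider the model RPSM with $0<\mu<\mu_c$ on a nonamenable Cayley graph, and let $D\ge4\epsilon/(1-\rho)$. For every sufficiently large $N$ there are a translation-invariant law $\nu$ and a time $\tau>0$ such that*

$$\nu P_\tau=\nu.$$

*Under $\nu P_t$, the mean of $s_o$ stays in $\mathcal R$ and turns around $s^*$ with angular velocity at least $c>0$, while the variance of $s_o$ is at most $C/N$. In particular, $\nu$ is not stationary.*

The proof constructs a planar vector field, close to $F$, that describes the evolution of the entire law at a late time $T$ with an error exponentially small in $T$. A closed orbit of that field then gives an almost periodic law, which becomes exactly periodic as $T\to\infty$. The key estimate is a cone condition of the kind used for inertial manifolds (Mallet-Paret and Sell, 1988), applied here to gradients of observables.

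*Proof.* Use the Euclidean inner product and put $\kappa=D(1-\rho)$. Lemma 1 gives $\kappa>2L$. For $m\in\Sigma$, start all individuals independently with type distribution $m$. All estimates below are uniform in $m$.

*Step 1: concentration.* The law of the process is invariant under translations and under permutations within patches. By the graphical construction, the process is also a translation-equivariant function of i.i.d. data attached to the patches.

We use the following fact (Lyons and Nazarov, 2011, Section 2). If a centered, square-integrable field $(\xi_x)$ is such a function of i.i.d. data, then $k^{-1}\sum_{y\sim o}\mathbb E\langle\xi_o,\xi_y\rangle\le\rho\,\mathbb E|\xi_o|^2$. Equivalently,

$$\sum_yd_{oy}\,\mathbb E\langle\xi_o,\xi_y-\xi_o\rangle\le-\kappa\,\mathbb E|\xi_o|^2.\tag{11}$$

Let $\bar s(t)=\mathbb Es_o(t)$ and $V=\mathbb E|s_o-\bar s|^2$. Equations (5) and (11) give $\dot V\le-2(\kappa-L)V+C/N$, and $V(0)\le1/N$. Hence, for all $t\ge0$,

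$$V(t)\le C/N,\qquad|\dot{\bar s}-F(\bar s)|\le C/N.\tag{12}$$

*Step 2: the cone inequality.* Let $\mathcal F$ be the linear span of the functions $P_rf_0$, where $r\ge0$ and $f_0$ depends on the densities in finitely many patches. Fix $f\in\mathcal F$ and $T>0$. For $0\le t\le T$, put $g=P_{T-t}f$ and sum its gradient over all translates:

$$\gamma_a=N\sum_{h\in G}\nabla_a(g\circ h).$$

By (6), $\|\nabla_bg\|_\infty=O(R^n/n!)$ when $x(b)$ is at distance $n$ from $o$, with constants depending on $f$ and $T$. Therefore

$$\sum_{a,b}\|\nabla_a\nabla_bg\|_\infty\le C\Big(\sum_b\|\nabla_bg\|_\infty^{1/2}\Big)^2<\infty.$$

So the series for $\gamma_a$ converges uniformly and in $|||\cdot|||$. Applying Lemma 2 to its partial sums, we see that (7) and (8) hold for the field $(\gamma_a)$. In them, $S_a^2=\sum_b|\nabla_b\gamma_a|^2$, and $\bar\gamma_y$ denotes the average over patch $y$.

Evaluate these functions at $\eta_t$ and define

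$$\alpha=\mathbb E\gamma_a,\qquad A=|\alpha|^2,\qquad B=\mathbb E|\gamma_a-\alpha|^2,\qquad\sigma^2=\mathbb ES_a^2.$$

These quantities do not depend on $a$, so take $a$ in patch $o$. Put

$$R_a=F'(s_o)^*\gamma_a+\sum_yd_{oy}(\bar\gamma_y-\gamma_a)+E_a.$$

Then (7) and (8) give

$$-\dot\alpha=\mathbb ER_a,\qquad-\dot B\le2\,\mathbb E\langle\gamma_a-\alpha,R_a\rangle-c\sigma^2.$$

We estimate the three parts of $R_a$.

- By (12), $\mathbb E[F'(s_o)^*\gamma_a]=F'(\bar s)^*\alpha+O(N^{-1/2}\sqrt{A+B})$. Likewise, $\mathbb E\langle\gamma_a-\alpha,F'(s_o)^*\gamma_a\rangle\le LB+CN^{-1/2}\sqrt{AB}$.
- The migration term has mean zero. By permutation invariance, $\mathbb E\langle\gamma_a-\alpha,\bar\gamma_y-\alpha\rangle=\mathbb E\langle\bar\gamma_o-\alpha,\bar\gamma_y-\alpha\rangle$. Since $\mathbb E|\bar\gamma_o-\alpha|^2\le B$, the fact quoted in Step 1 bounds its contribution to $\mathbb E\langle\gamma_a-\alpha,R_a\rangle$ by $D\rho B-DB=-\kappa B$.
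- The error satisfies $\mathbb E|E_a|^2\le CN^{-1}(\sigma^2+A+B)$.

It follows that

$$\begin{aligned}-\dot B&\le-2(\kappa-L)B-c\sigma^2+CN^{-1/2}(A+B+\sigma^2),\\|\dot A|&\le2LA+CN^{-1/2}(A+B+\sigma^2).\end{aligned}$$

Put $\theta=N^{-1/4}$ and $X=B-\theta A$. For large $N$ the terms in $\sigma^2$ have a nonpositive sum, so

$$-\dot X\le-\big(2(\kappa-L)-C\theta^2\big)B+(2L+C\theta)\,\theta A.$$

Since $2L<\kappa<2(\kappa-L)$, the right side is at most $-\kappa X$ once $N$ is large, independently of $f$ and $T$. Thus

$$B(0)-\theta A(0)\le e^{-\kappa T}\big(B(T)-\theta A(T)\big).\tag{13}$$

*Step 3: an effective planar field.* Let $\Psi_T(f,m)=\mathbb Ef(\eta_T)$, which is continuously differentiable in $(T,m)$. We differentiate the initial product law in $m$, and use Kolmogorov's equation in $T$. Translation and permutation invariance then give

$$\nabla_m\Psi_T=\sum_b\mathbb E\,\nabla_bP_Tf(\eta_0)=\alpha(0),\qquad\partial_T\Psi_T=\mathbb E\langle\gamma_a,J_a\rangle\big|_{t=0}.$$

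Since $|J_a|\le C$ and $\mathbb EJ_a=F(m)+O(1/N)$ at time zero,

$$\big|\partial_T\Psi_T-\langle\alpha(0),F(m)\rangle\big|\le C\sqrt{B(0)}+CN^{-1}|\alpha(0)|.\tag{14}$$

First take $f_v=\langle v,s_o\rangle$ with $0\ne v\in H$. At time $T$ we have $\gamma_a=v$, so the right side of (13) is negative. Hence $B(0)<\theta A(0)$. In particular $\alpha(0)\ne0$, and $v\mapsto\nabla_m\Psi_T(f_v,m)$ is a linear bijection of $H$. There is therefore a unique vector $W_T(m)\in H$ with

$$\partial_T\Psi_T(f_v,m)=\langle\nabla_m\Psi_T(f_v,m),W_T(m)\rangle\qquad\text{for all }v\in H.\tag{15}$$

It is continuous in $m$. By (14), for all $T$ and $m$,

$$|W_T(m)-F(m)|\le CN^{-1/8}.\tag{16}$$

Now take any $f\in\mathcal F$. At the given $(T,m)$, choose $v$ so that $f-f_v$ has $\alpha(0)=0$. Subtracting $f_v$ shifts $\gamma_a$ at time $T$ by a constant. For $f-f_v$ we therefore have $B(T)\le|||f|||^2$, however large $v$ is, and (13) gives $B(0)\le e^{-\kappa T}|||f|||^2$. Applying (14) to $f-f_v$ and adding (15), we obtain

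$$\big|\partial_T\Psi_T(f,m)-\langle\nabla_m\Psi_T(f,m),W_T(m)\rangle\big|\le Ce^{-\kappa T/2}|||f|||.\tag{17}$$

*Step 4: closing the orbit.* Fix $N$ large. For large $T$, choose a smooth field $\widetilde W_T$ within $e^{-T^2}$ of $W_T$. By (6), $|\nabla_m\Psi_T|\le Ce^{CT}|||f|||$, so (17) also holds for $\widetilde W_T$.

By (16) and Lemma 1, $\widetilde W_T$ points into $\mathcal R$, and its angular velocity there lies between positive constants. Its return map sends a radial segment of $\mathcal R$ continuously into itself and so has a fixed point. This gives a periodic orbit $p_T$ in $\mathcal R$, whose period $\tau_T$ lies in a fixed compact subset of $(0,\infty)$.

Let $f$ depend on the densities in finitely many patches. Since $\Psi_{T+r}(f,\cdot)=\Psi_T(P_rf,\cdot)$, applying (17) to $P_rf$ gives

$$\Big|\frac d{dr}\Psi_{T+r}\big(f,p_T(-r)\big)\Big|\le Ce^{-\kappa T/2}|||f|||,\qquad0\le r\le\tau_T.$$

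Let $\nu_T$ be the law at time $T$ of the process started with $m=p_T(0)$. Integrating over one period, and using $p_T(-\tau_T)=p_T(0)$, we get

$$|\nu_T(P_{\tau_T}f)-\nu_T(f)|\le Ce^{-\kappa T/2}|||f|||.$$

Along a sequence $T\to\infty$, we have $\nu_T\to\nu$ weakly and $\tau_T\to\tau>0$. The Feller property gives $\nu(P_\tau f)=\nu(f)$. Both $\nu$ and $\nu P_\tau$ are invariant under permutations within patches, so they are equal.

Finally, by (12) and Lemma 1, the mean $\bar s(t)$ started at $p_T(0)$ remains in $\mathcal R$ and has angular velocity at least $c$ at all times. The mean of $s_o$ under $\nu P_t$ is the locally uniform limit of $\bar s(T+t)$, so it has the same properties. The variance bound also passes to the limit. ∎

The averaged law $\tau^{-1}\int_0^\tau\nu P_t\,dt$ is stationary. Under it, the autocovariance of $s_o$ at each lag $j\tau$, summed over the three strategies, differs by at most $C/N$ from the variance of the mean over one period. That variance is bounded below independently of $N$, because the mean circles $s^*$ inside $\mathcal R$ at bounded speed and $\tau$ is bounded. For large $N$ the autocovariance therefore does not decay. This is phase memory in the strict sense of Nisbet and Gurney.

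Theorems 2 and 3 together locate the transition.

**Corollary.** *Consider the model RPSM with $\epsilon>1$, $\mu>0$ and $\mu\ne\mu_c$, on a nonamenable Cayley graph with $D\ge4\epsilon/(1-\rho)$. For all sufficiently large $N$, the law of the densities converges to one limit from every initial state if and only if $\mu>(\epsilon-1)/18$.*

## 5 Summary and Conclusion

We have asked how much of the well-mixed picture of three-strategy games with mutations survives in space, when all strategies are equally mobile.

For the rate equations, the local densities approach the convex hull of the well-mixed attractor in every such game and every habitat considered. The reason is geometric: a line that is not invariant is tangent to the flow at no more than two points. No Lyapunov function has to be found.

With positive mutation rates, large patches and symmetric bounded migration, a globally and linearly stable fixed point makes the individual-based model exponentially ergodic. In the model RPSM this covers every positive mutation rate above $\mu_c$. Below $\mu_c$, on nonamenable Cayley graphs with large patches and sufficiently fast migration, purely local events sustain an exactly periodic law, although each patch is finite and noisy.

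Several questions remain open. Our patch size $N_0$ is not explicit and depends on $\mu$, so we do not locate the transition at fixed $N$. Theorem 3 relies on the spectral gap (11) and says nothing about $\mathbb Z^d$. Theorem 1 does not cover strategy-dependent mobility or games with four or more strategies.

## References

Aminzare, Z., Sontag, E. D. (2013). *Nonlinear Anal.* 83, 31–49.

Arcak, M. (2011). *Automatica* 47, 1219–1229; arXiv:0908.2614.

Bakry, D., Émery, M. (1985). *Séminaire de Probabilités XIX*, Lecture Notes in Math. 1123, 177–206.

Conway, E., Hoff, D., Smoller, J. (1978). *SIAM J. Appl. Math.* 35, 1–16.

Coppel, W. A. (1966). *J. Differential Equations* 2, 293–304.

Dawson, D. A., Greven, A. (2011). arXiv:1104.1099.

Durrett, R. (2009). *Ann. Appl. Probab.* 19, 477–496.

Durrett, R. (2014). *Electron. J. Probab.* 19; arXiv:1406.5876.

Durrett, R., Levin, S. (1994). *Theor. Popul. Biol.* 46, 363–394.

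Jahnel, B., Külske, C. (2014). *Ann. Appl. Probab.* 24, 2595–2643.

Kesten, H. (1959). *Trans. Amer. Math. Soc.* 92, 336–354; *Math. Scand.* 7, 146–156.

Liggett, T. M. (1985). *Interacting Particle Systems*. Springer.

Lyons, R., Nazarov, F. (2011). *European J. Combin.* 32, 1115–1125.

Maes, C., Shlosman, S. (2011). *J. Stat. Phys.* 144, 1238–1246.

Mallet-Paret, J., Sell, G. R. (1988). *J. Amer. Math. Soc.* 1, 805–866.

Mobilia, M. (2010). *J. Theor. Biol.* 264, 1–10; arXiv:0912.5179.

Mountford, T. S. (1995). *J. Math. Kyoto Univ.* 35, 43–52.

Nagumo, M. (1942). *Proc. Phys.-Math. Soc. Japan* 24, 551–559.

Nisbet, R. M., Gurney, W. S. C. (1982). *Modelling Fluctuating Populations*. Wiley.

Scheutzow, M. (1986). *Probab. Theory Related Fields* 72, 425–462.

Szabó, G., Szolnoki, A., Izsák, R. (2004). *J. Phys. A* 37, 2599.

Szczesny, B., Mobilia, M., Rucklidge, A. M. (2013). *EPL* 102, 28012.

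Toupo, D. F. P., Strogatz, S. H. (2015). *Phys. Rev. E* 91, 052907.

Weinberger, H. F. (1975). *Rend. Mat.* (6) 8, 295–310.

Weinberger, H. F. (1999). *J. Differential Equations* 154, 225–237.
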